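# The Welfare Price of Own-Report Characterizing Functions in Honest Multi-Agent Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhu construct the payments of a dynamic mechanism with exit from characterizing functions that depend only on an agent's own report. We determine how much welfare this construction can lose. There are $n$ agents with linear utilities and independent Markov preferences with positive densities. One indivisible unit is allocated in each of $T$ periods, and honesty must be exactly optimal after every private history. We call a mechanism *oblivious* if each agent's exit decision and, up to a history-dependent constant, his continuation value depend only on the date and his current preference. Without learning-by-doing, this class contains every honest mechanism with Zhang and Zhu's payments and stopping rule. Its worst-case welfare ratio is then $\Theta(\min\{n,\sqrt{T/\ln T}\})$, and we find the ratio up to a factor $1+o(1)$ as $n$ and $T$ grow. For $n\ge\sqrt T$ it is $(0.451\ldots+o(1))\sqrt{T/\ln T}$, although a repeated second-price auction loses nothing. The matching mechanism combines their payments with a randomized allocation rule that has memory. For $n\le T$, deterministic memoryless rules come within a factor $O(\sqrt{\ln T})$ of this ratio. With learning-by-doing, the ratio for oblivious mechanisms lies between $n-3/2$ and $n$ once $T\ge240\ln n$.

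## I. Introduction

Repeated allocation among self-interested agents is a basic problem of dynamic mechanism design (e.g., [2]–[4]), and the agents often also choose when to leave (e.g., [5]). Such a mechanism is much easier to take part in when an agent can plan from his own state alone, without making inferences about his rivals.

Zhang and Zhu [1] propose a design of this kind. A central planner (CP, she) elicits honest reports and optimal exit with an allocation rule and three payment rules. The payments are built from two *characterizing functions* of the agent's own report, so that the CP is left to optimize the allocation rule and the exit thresholds.

This letter asks how good the optimized mechanism can be. When preferences persist, an agent's wins and losses carry information about his rivals. We show that own-report characterizing functions are compatible with honesty only if this information never changes his chance of winning. The CP must therefore conceal congestion, which is costly over a long horizon. Without learning-by-doing, we derive a feasibility inequality that measures this cost and construct a rationing rule that meets it asymptotically. Together they give the worst-case loss, including its leading constant. With learning-by-doing, a logarithmic horizon suffices to make oblivious mechanisms almost no better, in the worst case, than serving one fixed agent.

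Efficient dynamic mechanisms exist when an agent's continuation value may depend on his rivals [2], [3]. Oblivious and mean-field equilibria (e.g., [6], [7]), from which we take our term, show that ignoring rivals is *approximately* optimal in large markets. We ask what it costs to make it exactly optimal. Our inequality is a dynamic counterpart of Border's condition [8]. Rationing schemes that serve every applicant with the same probability lose only a constant factor (e.g., [9], [10]), but they do not condition that probability on the applicant's earlier outcomes. Limits on what an agent learns from his own outcome also appear in belief-invariant correlation [11] and marginal differential privacy [12]. We know of no earlier welfare bound for the class studied here.

Our construction borrows the ex-ante relaxation, and the idea of raising a service probability to offset failures, from Alaei [9]. It also chooses probabilities so that a potential cannot grow under any outcome, as in defensive forecasting [13].

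**Information structure.** There are $n\ge2$ agents and periods $t=1,\dots,T$, with $T\ge2$. Agent $i$ (he) privately observes $x_{i,t}\in X_t=[0,\bar x_t]\subseteq[0,1]$. At most one agent receives the unit in each period. Agent $i$'s allocation is $a_{i,t}\in\{0,1\}$, and his period payoff is $x_{i,t}a_{i,t}$ plus the payment he receives.

**Take-it-or-leave-it.** The CP commits to a mechanism in advance. In each period, every agent still present reports a preference and says whether he leaves at the end of the period. The CP then allocates the unit and makes bounded payments. She may randomize and may use all past data. Her allocation rule is *memoryless* if it uses only the date and the current reports, as in [1].

**Learning-by-doing.** Initial preferences are independent. Agent $i$'s next preference is drawn from a kernel $K_{i,t}(\cdot\mid x_{i,t},a_{i,t})$, with fresh independent randomness. All initial laws and kernels have positive densities. The environment is *exogenous* if no kernel depends on the allocation.

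**Conventions.** An agent's private history $h$ lists his past reports, allocations and payments. We write $z_+=\max\{z,0\}$. Table I collects the main symbols.

*Table I: Notation*

| Symbol | Meaning |
|---|---|
| $V_{i,t}(h,x)$ | honest continuation value |
| $D_{i,t}$ | stopping region |
| $\phi^S_{i,t},\ \phi^{\bar S}_{i,t}$ | characterizing functions for stopping and continuing |
| $N_i$ | number of periods in which agent $i$ wins |
| $\Gamma,\ \Gamma^L$ | worst-case ratios without and with learning-by-doing |

## II. Decision-Making Model

### A. Honest Implementation

An agent believes that his rivals are honest. His belief about them and about the CP's records is a function of $h$ and obeys Bayes' rule. Let $V_{i,t}(h,x)$ be his expected payoff from period $t$ onward when his preference is $x$, he reports honestly, and he follows the prescribed exit rule.

**Definition 1.** A mechanism is *honestly implementable in perfect Bayesian Nash equilibrium* (PBNE-HI) if, for all $i,t,h,x$, no strategy of reporting and leaving yields more than $V_{i,t}(h,x)$.

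### B. Oblivious Mechanisms

The characterizing functions of [1] are maps $\phi^S_{i,t},\phi^{\bar S}_{i,t}:X_t\to\mathbb R$. By [1, (19)–(20)], an agent who reports $y$ and receives $a$ is paid

$$\rho_{i,t}=\phi^{\bar S}_{i,t}(y)-\mathbb E\big[\phi^{\bar S}_{i,t+1}(x_{i,t+1})\mid x_{i,t}=y\big]-ya\tag{1}$$

if he continues. If he leaves, he is paid a posted price $\beta_i(t)$ plus

$$\gamma_{i,t}=\phi^S_{i,t}(y)-ya.\tag{2}$$

We study a class defined by values rather than by payment formulas.

**Definition 2.** A PBNE-HI mechanism is *oblivious* if there are functions $\psi_{i,t},\chi_{i,t}$ and sets $D_{i,t}\subseteq X_t$, with $D_{i,T}=X_T$, such that

$$V_{i,t}(h,x)=\psi_{i,t}(x)+\chi_{i,t}(h)$$

and agent $i$ leaves at the first $t$ with $x_{i,t}\in D_{i,t}$.

The Bellman equation and stopping region in [1, (8), (14)] are written in this form. In exogenous environments the form follows from the payments.

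**Lemma 1.** *In an exogenous environment, a PBNE-HI mechanism with payments (1)–(2), any posted prices, and the earliest optimal stopping rule of [1, (9)] is oblivious.*

*Proof.* Under an honest report, the term $-ya$ cancels the agent's utility. His period payoff then depends only on $t$, $x_{i,t}$ and whether he leaves. He therefore faces an optimal stopping problem for his own Markov chain. Its value and its earliest optimal rule depend only on $(t,x_{i,t})$. ∎

### C. CP's Problem

The welfare of a mechanism is $W=\mathbb E\sum_{i,t}x_{i,t}a_{i,t}$. Let $\mathrm{OPT}$ be the largest welfare available when preferences are observable. Define

$$\Gamma(n,T)=\sup_{\text{exogenous environments}}\ \frac{\mathrm{OPT}}{\sup_{\text{oblivious mechanisms}}W}.$$

Define $\Gamma^L(n,T)$ in the same way over all environments. Participation in [1] is ex ante, so a constant shift of the posted prices turns all welfare into revenue. The same ratios therefore apply to a CP who maximizes revenue.

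In an exogenous environment, $\mathrm{OPT}=\sum_t\mathbb E\max_i x_{i,t}$. A repeated second-price auction attains this value and is memoryless and PBNE-HI. Thus $\Gamma$ measures the cost of obliviousness alone.

## III. Characterizing the Welfare Loss

Let $q_{i,t}(h,y)$ be the probability that agent $i$ wins if, after history $h$, he reports $y$ and takes the exit decision prescribed for $y$.

**Lemma 2.** *Consider an oblivious mechanism and an interval $J\subseteq X_t$. Suppose that the environment is exogenous, or that $K_{i,t}(\cdot\mid x,a)$ does not depend on $x\in J$. Then there is a function $Q_{i,t}$ such that*

$$q_{i,t}(h,y)=Q_{i,t}(y)$$

*for every $h$ and every $y\in J$ outside a countable set that does not depend on $h$.*

*Proof.* See Appendix A.

In an exogenous environment, an agent's wins are therefore independent given his own preferences. A long losing streak is then very unlikely. Yet someone must suffer such a streak whenever many strong agents are present together. The next proposition compares the two probabilities.

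**Proposition 1.** *Consider an oblivious mechanism in an exogenous environment, and any $m$ agents, numbered $1,\dots,m$. Let $B_i$ be an event of positive probability determined by agent $i$'s preference path. For every $\theta>0$,*

$$(1-e^{-\theta})\sum_{i=1}^m\mathbb E[N_i\mid B_i]\le\theta T+m\sum_{i=1}^m\ln\frac1{\mathbb P(B_i)}.\tag{3}$$

*Proof.* See Appendix B.

Taking $\mathbb P(B_i)$ close to $1/m$ leads to the quantity

$$G=G(n,T)=\max_{2\le m\le n}\ \max_{\theta>0}\ \frac{1-e^{-\theta}}{\theta/m+(m\ln m)/T}.\tag{4}$$

The following proposition is the converse. It concerns an online rule that sees the set of applicants in each period and serves at most one of them. An agent's *record* lists his earlier applications and their outcomes.

**Proposition 2.** *For every $\eta\in(0,1/4)$ there is a $G_0$ with the following property. Suppose that $G\ge G_0$ and $T\le G^3$, and define $Q$ by*

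$$\frac1Q=1+\frac{1+\eta}{1-\eta}\,G.$$

*Let $Z_1,\dots,Z_n$ be independent $\{0,1\}$-valued processes with $\sum_i\mathbb P(Z_{i,t}=1)\le1$ for every $t$. There is a randomized online rule such that, for every $i$, if each $j\ne i$ applies according to $Z_j$, then every application of $i$ succeeds with probability exactly $Q$ conditional on any record of his.*

*Proof.* See Appendix C.

The processes may have arbitrary dependence over time. In crowded periods, the rule spreads the shortage so that no record becomes strong evidence of crowding. In the other periods, it adds a small correction that makes the probability exact.

**Theorem 1.** *As $\min\{n,T\}\to\infty$,*

$$\Gamma(n,T)=(1+o(1))\,G(n,T)=\Theta\Big(\min\Big\{n,\sqrt{T/\ln T}\Big\}\Big).$$

*If also $n\ge\sqrt T$, then*

$$\Gamma(n,T)=(c+o(1))\sqrt{\frac T{\ln T}},\qquad c=\max_{\theta>0}\frac{1-e^{-\theta}}{\sqrt{2\theta}}=0.451\ldots$$

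*The lower bound holds for smooth, time-homogeneous, stochastically monotone kernels. The upper bound holds with payments (1)–(2) and an allocation rule that may use randomization and memory.*

*Proof.* See Appendix D.

Theorem 1 of [1] asserts that every PBNE-HI mechanism has payments (1)–(2). With characterizing functions of the own report, as defined there, this necessity claim fails. In our environments the second-price auction is PBNE-HI, and no mechanism with those payments approaches its welfare. The loss disappears if the characterizing functions may depend on the rivals' current reports, since $\phi^S_{i,t}=(y_i-\max_{j\ne i}y_j)_+$ in (2) gives the second-price payment.

### A. Memoryless Rules

The lower bound applies in particular to the deterministic memoryless rules of [1]. For $n\le T$ they nearly attain it, by a schedule under which no two agents compete twice.

**Proposition 3.** *If $n\le T$, every exogenous environment has a PBNE-HI mechanism with a deterministic memoryless allocation rule, payments (1)–(2), and*

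$$W\ge\mathrm{OPT}/\min\{n,\,2\lceil\sqrt T\rceil\}.$$

*Proof.* See Appendix E.

The loss is not confined to rare high preferences. Divide $[0,1]$ into $C$ equal cells and let initial preferences be uniform. With probability $1-1/(nT^2)$, draw the next preference uniformly from the current cell. Otherwise draw it uniformly from $[0,1]$. Here $\mathrm{OPT}/T=n/(n+1)$, while a lottery has $W/T=1/2$.

**Proposition 4.** *In this environment, fix $C$ and let $n\to\infty$.*

1. *If $T/n^2\to0$, deterministic memoryless rules with payments (1)–(2) achieve $W/T\to1$.*
2. *If $T/n^2\to\infty$, every oblivious mechanism has $W/T\le\frac12+\frac1{2C}+o(1)$.*

*Proof.* See Appendix F.

### B. Learning-by-Doing

Lemma 1 covers only exogenous environments, so here Definition 2 is an assumption on the mechanism. When an agent must keep winning to remain productive, the loss grows much faster with the horizon.

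**Theorem 2.** *For all $n\ge2$ and $T\ge240\ln n$,*

$$n-\tfrac32\le\Gamma^L(n,T)\le n.$$

*The lower bound holds for kernels that are stochastically increasing in both the preference and the allocation.*

*Proof.* See Appendix G.

## IV. Conclusion

We have found the asymptotic worst-case welfare of oblivious single-unit mechanisms in exogenous environments, which bounds what any choice of allocation rule and posted prices can achieve with the payments of [1]. With learning-by-doing, their worst-case loss is essentially $n$ after logarithmically many periods.

The lower bounds use exact honesty after rare histories, and we make no claim about approximate honesty. We also do not claim that the rationing rule can be computed efficiently. For deterministic memoryless rules, a gap of order $\sqrt{\ln T}$ remains when $n\le T$, and we do not determine their ratio when $n>T$.

## Appendix

### A. Proof of Lemma 2

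Drop the index $i$. Let an agent with preference $x\in J$ imitate $y\in J$ for one period after history $h$, and be honest afterward. His allocation, payment and next history have the same joint law as for preference $y$. The expected payments and the expected value of $\chi_{t+1}$ therefore agree in the two cases.

In an exogenous environment with $t<T$, put $k(x)=\int\psi_{t+1}\,dK_t(\cdot\mid x)$. Otherwise put $k=0$. The imitation yields

$$V_t(h,y)+(x-y)\,q_t(h,y)+\mathbf 1_{\{y\notin D_t\}}\big(k(x)-k(y)\big).$$

This is at most $V_t(h,x)$, and $\chi_t(h)$ cancels from the comparison. Hence $q_t(h,y)$ is a subgradient at $y$, relative to $J$, of $\psi_t$ if $y\in D_t$ and of $\psi_t-k$ if $y\notin D_t$. Neither function depends on $h$.

For any real function on an interval, every subgradient at $y$ is at most every subgradient at $y'>y$. The sets of subgradients at distinct points are thus intervals with disjoint interiors. Only countably many of them contain more than one number. Outside those points, $q_t(h,y)$ is the unique subgradient, which we call $Q_t(y)$. ∎

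### B. Proof of Proposition 1

Put

$$\Lambda_i=\sum_tQ_{i,t}(x_{i,t})\,\mathbf 1_{\{i\text{ is present at }t\}}.$$

By Definition 2, $\Lambda_i$ is a function of agent $i$'s own preference path. Since preferences have densities, they almost surely avoid the countable sets in Lemma 2. Given $x_{i,t}$, his later preferences are independent of everything that happens through period $t$.

Conditional on his whole path and his private history, $a_{i,t}$ is therefore Bernoulli with mean equal to the $t$-th term of $\Lambda_i$. A Bernoulli variable $a$ with mean $q$ satisfies $\mathbb Ee^{-\theta a}\le\exp(-q(1-e^{-\theta}))$. Consequently

$$\mathbb E[N_i\mid B_i]=\mathbb E[\Lambda_i\mid B_i],\qquad\mathbb E\exp\big((1-e^{-\theta})\Lambda_i-\theta N_i\big)\le1.$$

Let $B=B_1\cap\dots\cap B_m$. Conditional on $B$, the last expectation is at most $1/\mathbb P(B)$. Jensen's inequality gives

$$(1-e^{-\theta})\,\mathbb E[\Lambda_i\mid B]\le\theta\,\mathbb E[N_i\mid B]+\ln\frac1{\mathbb P(B)}.$$

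The paths are independent, so $\mathbb E[\Lambda_i\mid B]=\mathbb E[\Lambda_i\mid B_i]$ and $\mathbb P(B)=\prod_i\mathbb P(B_i)$. Summing over $i$ and using $\sum_iN_i\le T$ proves (3). ∎

### C. Proof of Proposition 2

Take $G_0\ge2$ and put $\kappa_m=(1-\eta)(m\ln m)/T$. Call a period *crowded* if it has more than $1/(2Q)$ applicants, and *light* otherwise. If an applicant is served with probability $b$, define his *likelihood factor* for that period as

$$\ell=\begin{cases}b/Q&\text{if he wins},\\(1-b)/(1-Q)&\text{if he loses}.\end{cases}$$

*1) The rule in crowded periods.* The CP keeps a weight $w_i$ for each agent, initially $1$. Let $A$ be the set of applicants and $m=|A|$. Take the smallest $\nu\ge0$ for which the numbers

$$b_i=Q\,(1-\eta\nu/w_i)_+^{1/\eta},\qquad i\in A,$$

sum to at most $1$. If $\nu>0$, they sum to exactly $1$. Serve applicant $i$ with probability $b_i$, and then update

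$$w_i\leftarrow w_i\,(\ell_ie^{-\kappa_m})^\eta,\qquad i\in A.$$

Weights change at no other time. They stay positive, because $\ell_i>0$ for every outcome that can occur.

*2) The total weight never increases.* We use the inequality

$$1-(1-\eta\theta)_+^{1/\eta}\le(1+\eta)(1-e^{-\theta}),\qquad\theta\ge0.\tag{5}$$

To prove it, first note that $(1-\eta\theta)_+^{1/\eta}\ge e^{-\theta}(1-\eta\theta^2)$. For $\eta\theta\le1$, this follows from $e^\theta\ge(1+\eta\theta)^{1/\eta}$ and Bernoulli's inequality. For $\eta\theta>1$, the right side is negative. Now (5) follows from $\theta^2\le e^\theta-1$.

If $\nu=0$, every $\ell_i$ equals $1$ and the weights do not increase. Suppose that $\nu>0$. There is then a winner $j$, and $\ell_j^\eta=1-\eta\nu/w_j$. By concavity, each loser has $\ell_i^\eta\le1+\eta(Q-b_i)/(1-Q)$. Put $\theta_i=\nu/w_i$, so that $\nu=\sum_{i\in A}w_i\theta_i/m$. Since $b_j\le Q$, whoever wins we have

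$$\sum_{i\in A}w_i\ell_i^\eta\le\sum_{i\in A}w_i\left[1+\eta\left(\frac{Q-b_i}{1-Q}-\frac{\theta_i}m\right)\right].$$

A crowded period has $2\le m\le n$. Inequality (5), the definition of $Q$, and (4) give

$$\frac{Q-b_i}{1-Q}\le(1-\eta)\frac{1-e^{-\theta_i}}G\le\frac{\theta_i}m+\kappa_m.$$

Each bracket is thus at most $1+\eta\kappa_m\le e^{\eta\kappa_m}$. The update therefore does not increase $\sum_{i\in A}w_i$.

*3) The rule in light periods.* Applicant $i$ is served with probability $Q+d_{i,t}$, where $d_{i,t}$ depends only on his record. We define these corrections by induction on $t$, and show that

$$0\le d_{i,t}\le Q/T.\tag{6}$$

Given (6), the service probabilities in a light period sum to at most $1$.

Assume that (6) and the conclusion of the proposition hold before period $t$. Fix $i$ and a sequence of his applications that includes one at $t$. Let his rivals follow their processes. By the induction hypothesis, each pattern $\omega$ of outcomes of his earlier applications has probability

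$$\mathbb P(\omega)=Q^{\#\text{wins}}(1-Q)^{\#\text{losses}}>0.\tag{7}$$

Define

$$\pi=\mathbb P(t\text{ is crowded}\mid\omega),\qquad\Delta=\mathbb E\big[(Q-b_i)\mathbf 1_{\{t\text{ is crowded}\}}\mid\omega\big].$$

Both are determined by the rule before $t$ and by step 1, and $0\le\Delta\le Q\pi$. We prove below that $\pi\le1/(2T)$. Set $d_{i,t}=\Delta/(1-\pi)$. Then (6) holds, and the success probability given $\omega$ is

$$Q-\Delta+(1-\pi)d_{i,t}=Q.$$

An agent may also choose his applications adaptively, using his outcomes and information independent of his rivals and of the CP's coins. Conditional on his record, the law of the rest of the system is the same as for the corresponding fixed sequence. So it remains only to bound $\pi$.

*4) No record is strong evidence of crowding.* Condition on the rivals' applications $z$ through period $t$. Let $M=M(z)$ be one plus the largest number of rival applicants in any of those periods.

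At most $TM$ agents apply during these periods, so step 2 gives $w_i\le TM$ throughout. The product of agent $i$'s likelihood factors over crowded periods before $t$ is therefore at most

$$(TM)^{1/\eta}e^{T\kappa_M}=(TM)^{1/\eta}M^{(1-\eta)M}.$$

By (6), each light period contributes a factor of at most $1+1/T$. Hence the product $L$ of all his factors before $t$ satisfies, almost surely,

$$L\le R(M):=e\,(TM)^{1/\eta}M^{(1-\eta)M}.$$

Consider one of his applications, and condition on $z$ and on everything before it. The expectation of $\mathbf 1_{\{\text{win}\}}/\ell$ is at most $Q$, and that of $\mathbf 1_{\{\text{loss}\}}/\ell$ is at most $1-Q$. Iterating and using (7), we get $\mathbb E[\mathbf 1_\omega/L\mid z]\le\mathbb P(\omega)$. Thus

$$\mathbb P(\omega\mid z)\le R(M)\,\mathbb P(\omega).\tag{8}$$

In any period the rivals apply independently, with probabilities that sum to at most $1$. The probability that at least $k$ of them apply is therefore at most $1/k!$. A union bound gives

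$$\mathbb P(M=\mu)\le\frac T{(\mu-1)!}\le T\mu\,(e/\mu)^\mu.$$

If period $t$ is crowded, then $M>1/(2Q)>G/2$. By Bayes' rule and (8),

$$\pi\le e\sum_{\mu>G/2}(T\mu)^{1+1/\eta}\,(e\mu^{-\eta})^\mu.$$

Every $\mu$ in the sum has $T\le G^3\le8\mu^3$, so

$$2T\pi\le2e\sum_{\mu>G/2}(8\mu^4)^{2+1/\eta}\,(e\mu^{-\eta})^\mu.$$

This is the tail of a convergent series that depends only on $\eta$. It is at most $1$ when $G_0$ is large enough, which completes the induction. ∎

### D. Proof of Theorem 1

*1) The size of $G$.* Each term of (4) is at most $m$. By the arithmetic–geometric mean inequality, it is also at most $c\sqrt{T/(2\ln m)}$. Use the first bound for $m\le\sqrt T/\ln T$ and the second for larger $m$. This gives

$$G\le\min\big\{n,\ (c+o(1))\sqrt{T/\ln T}\big\}.$$

Taking $\theta=1$ and $m=\min\{n,\lfloor\sqrt{T/\ln T}\rfloor\}$ gives $G\ge(1-e^{-1})m/2$. This proves the order of $G$, and shows that $G\to\infty$. If $n\ge\sqrt T$, take the $\theta$ that defines $c$ and $m=\lceil\sqrt{2\theta T/\ln T}\rceil$. That term equals $(c+o(1))\sqrt{T/\ln T}$.

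*2) Lower bound.* Let $(m,\theta)$ attain (4). Then $m\ge G\to\infty$. Put $p=1/(m\ln m)$ and $X_t=[0,1]$.

For small $\delta>0$, let $g_0$ be the density proportional to $e^{-x/\delta}$, and let $g_1(x)=g_0(1-x)$. Let $\xi$ be smooth and nondecreasing, equal to $\delta$ on $[0,1/3]$ and to $1-\delta$ on $[2/3,1]$. From preference $x$, the next preference has density

$$\xi(x)g_1+(1-\xi(x))g_0.$$

This kernel is smooth, positive, time-homogeneous and stochastically increasing. Agents $1,\dots,m$ start from $pg_1+(1-p)g_0$, and the others start from $g_0$.

Let $\delta\to0$ with $n$ and $T$ fixed. The path of each agent $i\le m$ converges in law to the constant path $1$ with probability $p$, and to the constant path $0$ otherwise. The other paths converge to $0$. Hence

$$\mathrm{OPT}\to T\big(1-(1-p)^m\big)\ge Tmp\,(1-mp/2).$$

For $i\le m$, let $B_i=\{x_{i,t}\ge2/3\text{ for all }t\}$, so that $\mathbb P(B_i)\to p$. The expected sum of agent $i$'s preferences outside $B_i$ tends to $0$. So does the expected sum for each agent $i>m$. By (3), uniformly over oblivious mechanisms,

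$$W\le p\,\frac{\theta T+m^2\ln(1/p)}{1-e^{-\theta}}+o_\delta(1).$$

Therefore

$$\Gamma\ge\Big(1-\frac1{2\ln m}\Big)\frac{1-e^{-\theta}}{\theta/m+m\ln(m\ln m)/T}=(1-o(1))\,G.$$

*3) Upper bound when $T>G^3$.* Fix $\eta\in(0,1/4)$ and let $G$ be large. In (4), take $\theta=\eta$ and $m=\min\{n,\lceil2G\rceil\}$. Since $m^2\ln m/T\to0$,

$$G\ge m\,\frac{1-e^{-\eta}}{\eta+m^2\ln m/T}\ge(1-\eta)m.$$

This rules out $m=\lceil2G\rceil$, so $n\le G/(1-\eta)$.

Give every unit, without payment, to an agent who maximizes $\sum_t\mathbb Ex_{i,t}$. This is oblivious and has $W\ge\mathrm{OPT}/n$. The zero payments have the form (1)–(2), with $\phi^S_{i,t}(y)=y$ for that agent, $\phi^S_{j,t}=0$ for the others, and $\phi^{\bar S}$ as in (9) below.

*4) Upper bound when $T\le G^3$.* Choose $r_t\in(0,\bar x_t)$ with $\sum_i\mathbb P(x_{i,t}>r_t)=1$. Treat a report above $r_t$ as an application, and use Proposition 2 with $Z_{i,t}=\mathbf 1_{\{x_{i,t}>r_t\}}$. Set $\beta_i=0$, $\phi^S_{i,t}(y)=Q(y-r_t)_+$, and

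$$\phi^{\bar S}_{i,t}(y)=\mathbb E\Big[\sum_{s\ge t}\phi^S_{i,s}(x_{i,s})\Bigm|x_{i,t}=y\Big].\tag{9}$$

Both (1) and (2) then equal $\phi^S_{i,t}(y)-ya$. In particular, a payment reveals nothing beyond the agent's own report and allocation.

After any history, an agent with preference $x$ who reports $y>r_t$ has expected period payoff

$$Q(y-r_t)+Q(x-y)=Q(x-r_t).$$

Any other report gives $0$. No strategy therefore earns more than $Q(x-r_t)_+$ in conditional expectation in period $t$, and honesty earns exactly that. Each future period has positive expected payoff, so staying until $T$ is optimal.

The mechanism is thus oblivious, with $V_{i,t}=\phi^{\bar S}_{i,t}$. Its welfare is

$$W=Q\sum_t\Big(r_t+\sum_i\mathbb E(x_{i,t}-r_t)_+\Big)\ge Q\cdot\mathrm{OPT}.$$

In both cases $\Gamma\le1+\frac{1+\eta}{1-\eta}G$ for large $G$. Since $\eta$ is arbitrary, the theorem follows. ∎

### E. Proof of Proposition 3

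A *schedule* names a set $E_t$ of eligible agents for each period, with no two agents eligible together twice. Give the unit to the highest eligible report, breaking ties by index. For $i\in E_t$, put

$$Q_{i,t}(y)=\prod_{j\in E_t\setminus\{i\}}\mathbb P(x_{j,t}<y),$$

and put $Q_{i,t}=0$ otherwise. Use payments (1)–(2) with $\phi^S_{i,t}(y)=\int_0^yQ_{i,t}$, with (9), and with $\beta_i(t)=t$.

Agent $i$'s history involves only his own reports and the preferences of agents he has already met. These are independent of his current rivals, so his winning probability is $Q_{i,t}(y)$ after every history. His expected period payoff, apart from $\beta_i$, is $\phi^S_{i,t}(y)+(x-y)Q_{i,t}(y)$. Since $Q_{i,t}$ is nondecreasing, this is maximized at $y=x$, where it is nonnegative. As $\beta_i$ is increasing, nobody leaves before $T$. Every schedule therefore gives a PBNE-HI mechanism.

By Bertrand's postulate, there is a prime $q$ with $\sqrt T\le q\le2\lceil\sqrt T\rceil$. Identify the periods with distinct points of $\mathbb F_q^2$. Assign the agents to distinct nonvertical lines uniformly at random, which is possible because $n\le T\le q^2$. An agent is eligible in the periods on his line. Two lines share at most one point, so this is a schedule.

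In each period, the agent with the highest preference is eligible with probability $1/q$. Some fixed assignment thus has $W\ge\mathrm{OPT}/q$. The schedule in which only the best fixed agent is eligible has $W\ge\mathrm{OPT}/n$. ∎

### F. Proof of Proposition 4

For statement 1, fix $k$. For large $n$, choose a prime $q$ between $n/(2k)$ and $n/k$. Then $q\ge k$ and $q^2\ge T$. Identify $kq$ agents with the points of $k$ vertical lines in $\mathbb F_q^2$, and identify the periods with distinct nonvertical lines. Let the agents on a period's line be eligible in that period.

Two points lie on at most one line, so Appendix E applies. Each period has $k$ eligible agents, and $W/T=k/(k+1)$. Since $k$ is arbitrary, the statement follows.

For statement 2, let $B_{i,k}$ be the event that agent $i$ stays in the $k$-th cell throughout. Then $1/(2C)\le\mathbb P(B_{i,k})\le1/C$. Each agent changes cells with probability at most $1/(nT)$, so such paths contribute at most $1$ to welfare in total. Applying (3) to all $n$ agents, once for each cell, gives

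$$W\le1+\sum_{k=1}^C\frac k{C^2}\sum_i\mathbb E[N_i\mid B_{i,k}]\le1+\frac{C+1}{2C}\cdot\frac{\theta T+n^2\ln(2C)}{1-e^{-\theta}}.$$

Divide by $T$ and take $\theta=n/\sqrt T\to0$. ∎

### G. Proof of Theorem 2

*1) Upper bound.* Select one agent and apply his optimal single-agent allocation policy to his reports. Make no payments and serve nobody else. This mechanism is oblivious. Under any policy, an agent's expected utility is at most his single-agent optimum. The best choice of agent therefore gives $W\ge\mathrm{OPT}/n$.

*2) The environment.* Put $p=n^{-2}$ and take a small $\delta>0$. Let $X_t=[0,\delta]$ for $t<T$ and $X_T=[0,1]$. Split each $X_t$ into a low and a high interval, each with a fixed positive density. In period $T$, the high interval is $[1-\delta,1]$ and the low density has mean at most $\delta$.

Each agent starts high with probability $p$. His probability of being high in the next period is

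- $1-\delta$ if he is high and wins;
- $1/2$ if he is high and loses;
- $\delta$ if he is low.

His position within the interval is drawn afresh. These kernels are increasing in the preference and the allocation. Serving one initially high agent throughout gives

$$\mathrm{OPT}\ge\big(1-(1-p)^n\big)(1-\delta)^T\ge np\Big(1-\frac1{2n}\Big)(1-\delta)^T.\tag{10}$$

*3) At most one agent has a good chance of surviving.* Fix an oblivious mechanism and apply Lemma 2 to the high interval. Given that agent $i$ is present and high at $t<T$, he wins and stays with some probability $\alpha_{i,t}$. He loses and stays with some probability $\lambda_{i,t}$. Neither number depends on his past, and $\alpha_{i,t}+\lambda_{i,t}\le1$.

Let $B_i$ be the event that he is present and high in every period. Let $Y_i$ count his losses before $T$. For $s\ge1$,

$$\mathbb E[s^{Y_i}\mathbf 1_{B_i}]=p\prod_{t<T}\Big((1-\delta)\alpha_{i,t}+\frac s2\lambda_{i,t}\Big)\le p\exp\Big(\Big(\frac s2-1\Big)\sum_{t<T}\lambda_{i,t}\Big).\tag{11}$$

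Call $i$ *favored* if $\mathbb P(B_i)\ge pn^{-2}$. For such an agent, (11) with $s=1$ gives

$$\sum_{t<T}\lambda_{i,t}\le4\ln n,\qquad\prod_{t<T}(\alpha_{i,t}+\lambda_{i,t})\ge n^{-2}.$$

Now (11) with $s=25$ and Markov's inequality give

$$\mathbb P\big(B_i,\ Y_i\ge(T-1)/2\big)\le pn^{46}\,5^{-(T-1)}.$$

Suppose that two agents $i$ and $j$ are favored. At least one of them loses in every period, so

$$\mathbb P(B_i\cap B_j)\le2pn^{46}\,5^{-(T-1)}.$$

On the other hand, while both are present and high, their exit decisions depend on fresh independent positions. Whatever the allocation, both then remain high with probability at least $1/4$. Hence

$$\mathbb P(B_i\cap B_j)\ge p^2n^{-4}\,4^{-(T-1)}.$$

Together these bounds give $(5/4)^{T-1}\le2n^{52}\le n^{53}$, so $T-1<238\ln n$. This contradicts $T\ge240\ln n$. At most one agent is therefore favored.

*4) Welfare.* The periods before $T$, the low preferences at $T$, and the paths that move from low to high contribute $O(nT\delta)$ in total. Hence

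$$W\le\sum_i\mathbb P(B_i)+O(nT\delta)\le p\Big(1+\frac1n\Big)+O(nT\delta).$$

Combining this with (10) and letting $\delta\to0$ gives

$$\Gamma^L\ge\frac{n-1/2}{1+1/n}\ge n-\frac32.\qquad∎$$
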